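# Reusing Local Posteriors without Error Accumulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-amortized Bayesian inference trains an estimator on simulations of one parameter block and reuses it for all $N$ blocks of a Gibbs sampler. General accuracy bounds for such samplers add the estimator's error over the blocks, so they become vacuous at the scale for which the method is designed. We show that this accumulation can be removed. We give a calibration procedure that uses $n$ further single-block simulations and never sees the full model. If the estimator has excess training loss $\kappa$ and the calibrated sampler relaxes in $\tau$ sweeps, then the stationary expectation of every bounded function has mean squared error $O(\tau(\kappa+n^{-1/4}+N/n))$. Under regularity conditions on individual blocks, one calibrated estimator has this guarantee simultaneously for all joint priors and all $N$. Lower bounds show that the terms $\tau\kappa$ and $N/n$ are unavoidable, and that without further simulation the error can grow as $N\kappa$. We verify the mixing condition for regular hierarchical models and weakly dependent random fields.

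## 1 INTRODUCTION

Simulation-based inference replaces an unavailable likelihood with an estimator trained on simulated data. In hierarchical and spatial models, the same observation mechanism recurs thousands of times. Semi-amortized Bayesian inference (SABI; Stevenson et al., 2026) exploits this repetition. Following Rodrigues et al. (2020), it learns the conditional posterior of one block and inserts that estimator throughout a Gibbs sampler.

However, reusing an estimator also reuses its errors. Stevenson et al. bound the KL error after $t$ sweeps, started from the posterior, by $t$ times the sum of $N$ conditional errors. They also show that a small sum need not give an accurate stationary distribution. Recent stationary bounds again involve a sum over blocks (Lin et al., 2026). These results ask for a per-block KL error well below $1/N$, so the network must improve whenever the model grows.

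The experiments of Stevenson et al. suggest that less should suffice. In their spatiotemporal application, a classifier separates the approximate joint posterior from the reference perfectly, yet the posterior summaries agree closely. This raises the question of whether an estimator of *fixed* accuracy can give accurate posterior expectations in arbitrarily large models.

We prove that it can, after a local calibration step. The resulting error is governed by the training loss of *one* block times the relaxation time of the sampler (Theorem 1). The number of blocks enters through the ratio $N/n$, where $n$ counts calibration simulations. The result covers hyperparameters, local parameters, and nonlinear functions of all blocks. It makes no assumption on the graph, on the dimension of the observations, or on smoothness in the observations.

We also show that further simulation is necessary, and that the rate is optimal when the relaxation time is bounded and $n\ge\kappa^{-4}$ (Proposition 3). For two standard model classes we obtain guarantees that need no separate mixing assumption (Section 5).

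## 2 CALIBRATED SEMI-AMORTIZED INFERENCE

Let $u=(\theta,\vartheta)$ have prior $\pi$, where $\theta=(\theta_1,\dots,\theta_N)$ are the learned blocks and $\vartheta$ holds all other parameters. Given $u$, the observations $\mathbf y=(y_1,\dots,y_N)$ are independent, and $y_i$ is the output of a simulator run at $\theta_i$. We write $\Pi_{\mathbf y}$ for the exact posterior. All spaces are standard Borel.

Each block lies in $\Theta$, which is either $[0,1]^d$ or finite. Densities on $\Theta$ are taken with respect to the uniform distribution $p_0$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2=L^2(p_0)$. On the cube, $\mathcal H$ is a Sobolev space of fixed order greater than $d/2$, scaled so that $\|g\|_\infty\le\|g\|_{\mathcal H}$. On a finite set, $\mathcal H$ is $\mathbb R^\Theta$ with the Euclidean norm. For a constant $B\ge\|1\|_{\mathcal H}$, define the closed convex sets

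$$\mathcal D=\{g\ge0:\langle g,1\rangle=1,\ \|g\|_{\mathcal H}\le B\},\qquad \mathcal P=\{b\in\mathcal D:b\ge1/B\}.$$

Let $m$ be the law of one observation when its parameter is drawn from $p_0$. Write the simulator as $\ell_y(\theta)\,m(dy)$. Then $\ell_y$ is the posterior density under $p_0$, and $\mathbb E_m\ell_y=1$. We make three assumptions, in which $n$ is the calibration budget.

- **(A1) Coverage.** The conditional prior of $\theta_i$ given $c_i=(\theta_{-i},\vartheta)$ has a density $b_{c_i}\in\mathcal P$.
- **(A2) Residual uncertainty.** For one block with prior $p_0$ and every $g\in L^2$, we have $\mathbb E\operatorname{Var}(g\mid y)\ge\operatorname{Var}(g)/B$.
- **(A3) Smoothness in the parameter.** We have $\xi:=\mathbb E_m[\|\ell_y\|_{\mathcal H}^2\mathbf 1\{\ell_y\notin\mathcal D\}]\le n^{-1/2}$.

Assumption (A2) holds whenever $\mathbb E_m\inf_\theta\ell_y(\theta)\ge1/B$. For Gaussian location or Poisson log-rate observations on the cube, (A2) and (A3) hold with $B$ polylogarithmic in $n$.

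### 2.1 Calibrating the Local Estimator

We start from any trained estimator $q(\theta\mid y,c)$ whose training contexts $c$ have conditional priors $b_c\in\mathcal P$. Its excess training loss is

$$\kappa=\mathbb E_c\,\mathbb E_{y\mid c}\operatorname{KL}\{p(\cdot\mid y,c)\,\|\,q(\cdot\mid y,c)\}.\tag{1}$$

We convert it into a learned likelihood $y\mapsto\hat\ell_y\in\mathcal D$ that is shared by all contexts.

**Definition.** A learned likelihood is *$(\varepsilon,\eta)$-calibrated* if $\mathbb E_m\|\ell_y-\hat\ell_y\|^2\le\varepsilon$, $\|\mathbb E_m\hat\ell_y-1\|\le\eta$, and

$$\left|\mathbb E_m\!\left[\langle\chi,\ell_y-\hat\ell_y\rangle\,\frac{\langle a,\hat\ell_y\rangle\langle a',\hat\ell_y\rangle}{\langle b,\hat\ell_y\rangle^2}\right]\right|\le\eta\,\|\chi\|_{\mathcal H}\|a\|\|a'\|\tag{2}$$

for all $\chi\in\mathcal H$, all $a,a'\in L^2$, and all densities $b$ with $1/(3B)\le b\le3B$.

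For $a=bg$ and $a'=bg'$, the fraction in (2) is the mean of $g(\theta')g'(\theta'')$ over two independent draws from the learned posterior under prior $b$. Thus (2) says that the estimator's error is nearly uncorrelated with any two of its own draws. We will make $\eta$ very small while $\varepsilon$ stays of the order of the training loss.

Algorithm 1 uses the following notation.

- $\lambda$ is the law of a sequence $\omega=(\omega_1,\dots,\omega_j)$ of independent draws from $p_0$, whose length $j\ge0$ has probability $2^{-j-1}$.
- For $r\in\mathcal D$, $\phi_\omega(r)=\prod_{l\le j}(1-r(\omega_l)/B)$, which lies in $[0,1]$.
- $T:L^2\to\mathcal H$ is defined by $\langle\chi,Tg\rangle_{\mathcal H}=\langle\chi,g\rangle$, and $\operatorname{Proj}$ is the $L^2$ projection onto $\mathcal D$.
- $\mathbb V$ is the Hilbert space $(\mathcal H\otimes L^2\otimes L^2)\oplus L^2\oplus\mathbb R$, and $\psi(x)=\cosh\|x\|_{\mathbb V}$.

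Given the current iterate $r=r^k_y$, define the linear map $\Phi_k(\omega,y):L^2\to\mathbb V$ by

$$\Phi_k(\omega,y)g=\frac1{5B}\Big(\phi_\omega(r)\,Tg\otimes r\otimes r,\ \ g,\ \ \langle g,r^1_y-r\rangle\Big).$$

**Algorithm 1: Local calibration**

1. Let $\rho_{y,c}$ be the density proportional to $q(\cdot\mid y,c)/b_c$. Set $r^1_y=\operatorname{Proj}(\mathbb E_c\min\{B,\rho_{y,c}\})$ and $M_0(\omega)=0$.
2. For $k=1,\dots,n$:
   - Set $v_k(\omega)=\nabla\psi(M_{k-1}(\omega))\big/\int\psi(M_{k-1})\,d\lambda$.
   - Define $H_k(y)=\int\Phi_k(\omega,y)^*v_k(\omega)\,\lambda(d\omega)$ and $r^{k+1}_y=\operatorname{Proj}(r^k_y+H_k(y)/\sqrt n)$.
   - Draw $\theta^*\sim p_0$ and simulate $y$. With $r=r^k_y$, let $e\in\mathcal H$ represent the functional $\chi\mapsto\chi(\theta^*)-\langle\chi,r\rangle$.
   - Set $M_k=M_{k-1}+X_k/\sqrt n$, where
$$X_k(\omega)=\frac1{5B}\Big(\phi_\omega(r)\,e\otimes r\otimes r,\ \ 1-r,\ \ \langle e,r^1_y-r\rangle_{\mathcal H}\Big).$$
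3. Return $r^1,\dots,r^n$.

Each observation receives an independent uniform index $k\in\{1,\dots,n\}$, drawn once before sampling, and we set $\hat\ell_y=r^k_y$. We treat this index as part of the observation, which does not change the exact posterior.

### 2.2 Sampling

A sweep draws each $\theta_i$ from the density proportional to $b_{c_i}\hat\ell_{y_i}$ and then updates $\vartheta$ conventionally. The learned draw needs no simulation: propose from $b_{c_i}$ until acceptance, accepting with probability $\hat\ell_{y_i}/B$. All updates preserve

$$\widehat\Pi_{\mathbf y}(du)\propto\pi(du)\prod_{i=1}^N\hat\ell_{y_i}(\theta_i).\tag{3}$$

## 3 ACCURACY OF THE CALIBRATED SAMPLER

We first state the stationary error bound, then the two results that imply it, and finally the lower bounds. Proofs are in Appendix A. Fix a failure probability $\beta\le1/2$. The letter $K$ denotes constants that depend only on $(\Theta,\mathcal H,B,\beta)$ and are polynomial in $B$ and $\log(1/\beta)$.

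### 3.1 Stationary Error

Let $\mathcal E_{\mathbf y}(h)=\sum_i\mathbb E\operatorname{Var}(h\mid\theta_{-i},\vartheta)$, computed under $\widehat\Pi_{\mathbf y}$. We say that the sampler has *relaxation time $\tau\ge1$ with defect $\zeta$* if

$$\operatorname{Var}_{\widehat\Pi_{\mathbf y}}(h)\le\tau\,\mathcal E_{\mathbf y}(h)+\zeta_{\mathbf y}\|h\|_\infty^2\quad\text{for all bounded }h(\theta),\tag{4}$$

where $\zeta_{\mathbf y}\ge0$ and $\mathbb E\zeta_{\mathbf y}\le\zeta$. Expectations over $\mathbf y$ refer to the true model.

If a sweep contracts centered functions in $L^2(\widehat\Pi_{\mathbf y})$ by the factor $1-1/\tau_0$, then (4) holds with $\tau=4\tau_0$ and $\zeta_{\mathbf y}=0$ (Lemma 1). The defect allows for rare datasets and for metastable regions of very small mass.

**Theorem 1 (Stationary error).** *Assume (A2) and (A3), and put $\bar\kappa=\kappa+n^{-1/4}$. With probability at least $1-\beta$ over the simulations in Algorithm 1, the following holds for every $N$, every prior satisfying (A1), and every measurable $f(u)$ with $|f|\le1$. If the sampler has relaxation time $\tau$ with defect $\zeta$, then*

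$$\mathbb E\big(\widehat\Pi_{\mathbf y}f-\Pi_{\mathbf y}f\big)^2\le K\tau\Big(\bar\kappa+\frac Nn\Big)+K\sqrt\zeta\,e^{KN\sqrt{\bar\kappa}}.\tag{5}$$

The last term vanishes under a spectral gap. It is exponentially small in $N$ when $\zeta$ is, provided $\bar\kappa$ is below a threshold that does not depend on $N$.

The bound remains informative when the posterior concentrates. Take any countable partition $\{A_j\}$ of the parameter space, and average (5) over $f=\sum_j\pm\mathbf 1_{A_j}$ with independent random signs. The same bound follows for

$$\mathbb E\sum_j\{\widehat\Pi_{\mathbf y}(A_j)-\Pi_{\mathbf y}(A_j)\}^2 .$$

The cells may have the width of a posterior standard deviation. By Cauchy–Schwarz, the probability of any union of $J$ cells, even one chosen after seeing the data, has mean squared error at most $J$ times the bound.

### 3.2 From Local Calibration to Global Accuracy

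Theorem 1 follows by substituting the first of the next two results into the second.

**Proposition 1 (Local calibration).** *Under (A3), with probability at least $1-\beta$, Algorithm 1 returns an $(\varepsilon,\eta)$-calibrated likelihood with $\varepsilon=K(\kappa+n^{-1/2})$ and $\eta=Kn^{-1/2}$.*

**Proposition 2 (Reuse).** *Assume (A1)–(A3). Let $\hat\ell$ be any $(\varepsilon,\eta)$-calibrated likelihood whose sampler satisfies (4), and put $\alpha=\varepsilon+\sqrt\eta$. For every $f$ with $|f|\le1$,*

$$\mathbb E\big(\widehat\Pi_{\mathbf y}f-\Pi_{\mathbf y}f\big)^2\le K\tau(\alpha+N\eta^2)+K\sqrt\zeta\,e^{KN\sqrt\alpha}.$$

The two joint posteriors may be nearly singular, so the proof cannot compare them in a strong divergence. Instead, we view $\widehat\Pi_{\mathbf y}$ as almost exact for a surrogate simulator, and deform that simulator into the true one.

Along this path, we compare the sampler with an exact Bayesian who is also shown a random subset of the latent blocks. The subset initially contains a fraction of order $\alpha$ of the blocks and shrinks to nothing. Withdrawing these blocks costs the Bayesian more than the deformation gains. Rapid mixing shows that the initial subset explains only $O(\tau\alpha)$ of the variance of $f$.

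### 3.3 Lower Bounds

A *procedure* receives the prior, the estimator $q$, and the data. It may run the simulator $n\ge0$ times at parameter values of its choice, and it returns an estimate of $\Pi_{\mathbf y}f$.

**Proposition 3 (Necessity).** *Let $\Theta=\{-1,1\}$, $B=2$, and $0<\kappa\le1/4$. There is an absolute constant $c_0>0$ such that every procedure has instances satisfying (A1)–(A3), with training loss at most $\kappa$ and $|f|\le1$, on which its mean squared error is at least:*

*(a) $c_0\min\{1,N\kappa,N/n\}$, with a product prior, so that $\tau=1$ and $\zeta=0$;*

*(b) $c_0\min\{1,\tau\kappa\}$, for any given $2\le\tau\le1+N/4$, with a prior under which every choice of local likelihoods has relaxation time $\tau$ and no defect.*

Part (a) with $n=0$ covers uncalibrated SABI. Its error can be of constant order once $N\ge1/\kappa$, even with perfect mixing. Together, the two parts show that (5) is optimal up to constants when $\tau$ is bounded and $n\ge\kappa^{-4}$.

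## 4 RELATED WORK

**Perturbed Gibbs samplers.** Classical bounds multiply a one-step error by a mixing time. Rudolf et al. (2024) review them and list larger perturbations as an open direction. Lin et al. (2026) bound the stationary KL error by a sum of local errors under entropy factorization, and Takabatake and Akaho (2026) study a related divergence. Such bounds control the whole joint distribution, but require per-block KL error $o(1/N)$. Dobrushin comparison gives size-free bounds for local functions under weak dependence (Rebeschini and van Handel, 2014). By Proposition 3(a), those bounds cannot extend to all bounded functions on the basis of per-block error alone.

**Error accumulation in simulation-based inference.** Frazier et al. (2024) and Touron et al. (2025) study how estimation error scales with the number of observations. Wakayama and Banerjee (2026) obtain asymptotically exact hyperposteriors when the learned group evidence improves with the number of groups. The closest idea is due to Jiang et al. (2025), who impose mean-zero and curvature identities on a learned score to stop its bias from accumulating. They treat a shared parameter with independent or weakly dependent observations. Theorem 1 treats all $N$ latent blocks under general joint priors, with one calibration serving every model. The cost $N/n$ is familiar from simulated moments (McFadden, 1989), and (3) has the form used in ratio estimation (Hermans et al., 2020).

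**Calibration algorithms.** Condition (2) is a form of weak or low-degree calibration (Kakade and Foster, 2008; Gopalan et al., 2022). Algorithm 1 adapts the game dynamics of Haghtalab et al. (2023). Its third component preserves accuracy in the manner of Foster and Hart (2023). Treating a calibrated predictor as a surrogate data source is the idea of outcome indistinguishability (Dwork et al., 2021), which Marcussen et al. (2024) apply to product distributions.

**Revealing random coordinates.** This device comes from the analysis of inference on random graphs (Montanari, 2008). Our path is in the spirit of adaptive interpolation (Barbier and Macris, 2019) and of comparison with erasure channels (Polyanskiy and Wu, 2017). Lemma 2 is related to the connection between block dynamics and sparse reconstruction (Galicza and Pete, 2024). Its second conclusion is a version of the result that rapid mixing implies spectral independence (Anari et al., 2024).

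## 5 APPLICATIONS

Both results below hold on the event of Theorem 1, with the same calibrated estimator.

### 5.1 Two-Level Hierarchical Models

Let $\vartheta$ lie in a compact convex set $V\subset\mathbb R^p$ with nonempty interior, and let its prior density be bounded above and away from zero. Given $\vartheta$, the blocks are independent with density $b_\vartheta\in\mathcal P$. Suppose that $b_\vartheta(\theta)$ has three uniformly bounded derivatives in $\vartheta$. Suppose also that the model is identified, in the sense that for some $\gamma>0$,

$$\mathbb E_m\langle b_\vartheta-b_{\vartheta'},\ell_y\rangle^2\ge\gamma|\vartheta-\vartheta'|^2\qquad(\vartheta,\vartheta'\in V).$$

**Corollary 1.** *There is a constant $C$, depending only on $K$, $B$, $V$ and the bounds just listed, such that for every $f$ with $|f|\le1$,*

$$\mathbb E\big(\widehat\Pi_{\mathbf y}f-\Pi_{\mathbf y}f\big)^2\le C\big(\bar\kappa+N/n+e^{-N/C}\big).$$

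The hyperposterior contracts at rate $N^{-1/2}$, yet a network of fixed accuracy resolves it on that scale for every $N$, provided $n/N$ is large. The mixing estimate behind this result parallels that of Ascolani and Zanella (2024) for exact samplers.

### 5.2 Spatial and Temporal Dependence

Let $\pi$ be a random field satisfying (A1), with fixed hyperparameters. Let $J_{ij}$ be the largest oscillation of $\log(b_{c_i}/b_{c_i'})$ over contexts that differ only in $\theta_j$.

**Corollary 2.** *If $\max_i\sum_{j\ne i}J_{ij}\le4\gamma$ with $\gamma<1$, then for every $f$ with $|f|\le1$,*

$$\mathbb E\big(\widehat\Pi_{\mathbf y}f-\Pi_{\mathbf y}f\big)^2\le\frac K{1-\gamma}\Big(\bar\kappa+\frac Nn\Big).$$

This includes events that involve the whole field, such as its total exceeding a threshold.

## 6 DISCUSSION

The error of a reusable estimator has two parts. Lost information does not accumulate across blocks when the sampler mixes rapidly. Miscalibration does accumulate, but single-block simulations reduce it at the parametric rate, regardless of how hard the likelihood is to learn.

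**Limitations.** The guarantee averages over data from a correctly specified model, for a function fixed in advance. It does not control total variation of the joint posterior. Blocks must lie in a compact set, and $B$ can be exponential in the block dimension. The simulator may depend on shared parameters only through $\theta_i$. The decision-making application of Stevenson et al. has this structure, but their other two applications do not. Finally, we count simulator calls only. We have not bounded the arithmetic cost of the integrals and projections in Algorithm 1, and we have not tested it empirically.

**Future Directions.** Proposition 2 applies to any calibrated likelihood, so (2) could serve as a training penalty. We do not know whether the term $n^{-1/4}$, or the factor $\tau$ multiplying $N/n$, is necessary.

## A PROOFS AND SUPPLEMENTARY DERIVATIONS

We omit the subscript $y$ on likelihoods when no confusion arises.

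### A.1 Proof of Proposition 1

**Initial error.** Fix $y$ and $c$, and write $b=b_c$ and $p=b\ell/\langle b,\ell\rangle$. The functions $\sqrt\rho$ and $\sqrt\ell$ are the unit vectors along $\sqrt{q/b}$ and $\sqrt{p/b}$. Since $\|\sqrt{p/b}\|^2\ge1/B$ and $b\ge1/B$,

$$\|\sqrt\rho-\sqrt\ell\|^2\le4B^2\|\sqrt q-\sqrt p\|^2\le4B^2\operatorname{KL}(p\|q).$$

If $\ell\in\mathcal D$, then $|\min\{B,\rho\}-\ell|\le2\sqrt B\,|\sqrt\rho-\sqrt\ell|$. If $\ell\notin\mathcal D$, then $\|r^1-\ell\|\le2\|\ell\|_{\mathcal H}$. The law of $y$ given $c$ is at least $m/B$. Jensen's inequality and the contraction property of $\operatorname{Proj}$ therefore give

$$\mathbb E_m\|r^1-\ell\|^2\le16B^4\kappa+4\xi.\tag{6}$$

**The potential stays bounded.** Since $\|e\|_{\mathcal H}\le2$ and $\|r\|^2\le B$, both $X_k$ and $\Phi_k$ have norm at most one. Also $\|\nabla\psi\|\le\psi$, so $\int\|v_k\|\,d\lambda\le1$ and $\|H_k\|\le1$. The Hessian of $\psi$ has norm at most $\psi$. Hence, for $\|z\|\le n^{-1/2}$,

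$$\psi(x+z)\le(1+2/n)\psi(x)+\langle\nabla\psi(x),z\rangle.\tag{7}$$

Integrating over $\omega$, taking logarithms, and summing over $k$ gives

$$\log\int\psi(M_n)\,d\lambda\le2+\frac1{\sqrt n}\sum_k\int\langle v_k,X_k\rangle\,d\lambda.$$

Given the earlier simulations, $X_k$ has mean $\bar X_k=\mathbb E_m\Phi_k(\ell-r^k)$. The $k$th summand thus lies in $[-1,1]$ and has conditional mean $\mathbb E_m\langle H_k,\ell-r^k\rangle$.

Let $\bar\ell=\ell$ if $\ell\in\mathcal D$, and $\bar\ell=r^1$ otherwise. For every $y$, the usual gradient descent estimate is

$$\|r^{k+1}-\bar\ell\|^2\le\|r^k-\bar\ell\|^2-\frac2{\sqrt n}\langle H_k,\bar\ell-r^k\rangle+\frac1n.$$

Summing gives $\sum_k\langle H_k,\bar\ell-r^k\rangle\le K\sqrt n$. Replacing $\bar\ell$ by $\ell$ changes the $m$-expectation by at most $2n\xi\le2\sqrt n$. By Azuma's inequality, $\log\int\psi(M_n)\,d\lambda\le K$ with probability at least $1-\beta/2$.

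**Passing to conditional means.** Put $\bar M=n^{-1/2}\sum_k\bar X_k$. Then $(M_n-\bar M)/2$ is a sum of martingale differences of norm at most $n^{-1/2}$. By (7), $\mathbb E\int\psi((M_n-\bar M)/2)\,d\lambda\le e^2$. This integral is therefore at most $2e^2/\beta$ with probability at least $1-\beta/2$.

On both events, apply $\int h\,dQ\le\operatorname{KL}(Q\|\lambda)+\log\int e^h\,d\lambda$ to $h=\|M_n\|$ and to $h=\|M_n-\bar M\|/2$. Since $e^{\|x\|}\le2\psi(x)$, every probability measure $Q$ satisfies

$$\int\|\bar M\|\,dQ\le K+3\operatorname{KL}(Q\|\lambda).\tag{8}$$

Because the index attached to an observation is uniform,

$$\frac{5B}{\sqrt n}\bar M(\omega)=\mathbb E_m\Big(\phi_\omega(\hat\ell)\,T(\ell-\hat\ell)\otimes\hat\ell\otimes\hat\ell,\ \ 1-\hat\ell,\ \ \langle\ell-\hat\ell,r^1-\hat\ell\rangle\Big).$$

**The three conditions.** Take $Q=\lambda$ in (8). The second component gives $\|\mathbb E_m\hat\ell-1\|\le Kn^{-1/2}$. The third component gives the claimed $\varepsilon$, by (6) and

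$$\|\ell-\hat\ell\|^2\le\|\ell-r^1\|^2+2\langle\ell-\hat\ell,r^1-\hat\ell\rangle.$$

For (2), put $\gamma=1/(3B)$ and write $b=\gamma+(1-\gamma)b'$, where $b'\le5B$ is a density. Let $Q$ be the law of $j$ independent draws from $b'$. Then $\operatorname{KL}(Q\|\lambda)\le(j+1)\log(10B)$, and $\int\phi_\omega(\hat\ell)\,dQ=x^j$ with $x=1-\langle b',\hat\ell\rangle/B\in[0,1]$. Pairing the first component with $\chi\otimes a\otimes a'$ yields

$$\big|\mathbb E_m[\langle\chi,\ell-\hat\ell\rangle\langle a,\hat\ell\rangle\langle a',\hat\ell\rangle x^j]\big|\le K(j+1)n^{-1/2}\|\chi\|_{\mathcal H}\|a\|\|a'\|.$$

Finally, $\langle b,\hat\ell\rangle=A(1-\varrho x)$, where $A=\gamma+(1-\gamma)B\in[1,B]$ and $\varrho=1-\gamma/A\le1-1/(3B^2)$. Thus

$$\langle b,\hat\ell\rangle^{-2}=A^{-2}\sum_{j\ge0}(j+1)\varrho^jx^j.$$

Since $\sum_j(j+1)^2\varrho^j\le K$, summing over $j$ proves (2). ∎

### A.2 Three lemmas on mixing

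In this subsection the data are fixed, and expectations and norms refer to $\widehat\Pi_{\mathbf y}$. Let $P_i$ be conditional expectation given $(\theta_{-i},\vartheta)$, so that $\mathcal E(h)=\sum_i\|(I-P_i)h\|^2$.

**Lemma 1** (Gao, 2015). *The sweep operator $P$ satisfies $\|h\|^2-\|Ph\|^2\le4\mathcal E(h)$ for every bounded $h(\theta)$.*

*Proof.* Updates of $\vartheta$ fix $h$, so $Ph=P_1\cdots P_Nh$. Put $h_{N+1}=h$, $h_i=P_ih_{i+1}$, and $d_i=h_{i+1}-h_i$. Then $a:=\|h\|^2-\|Ph\|^2=\sum_i\|d_i\|^2$, and

$$a/2\le\mathbb E[h(h-Ph)]=\sum_i\mathbb E[d_i(I-P_i)h]\le\sqrt{a\,\mathcal E(h)}.\qquad∎$$

**Lemma 2.** *Assume (4) and $|f|\le1$. Let $S$ contain each block independently with probability $t$, and put $\Gamma(t)=\mathbb E_S\operatorname{Var}(\mathbb E[f\mid\theta_S])$. For $0<\delta\le1/2$,*

$$\Gamma(\delta)\le4\tau\delta+3\sqrt{\zeta_{\mathbf y}},\qquad\sum_i\operatorname{Var}(\mathbb E[f\mid\theta_i])\le8\tau+12N\sqrt{\zeta_{\mathbf y}}.$$

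*Proof.* Let $g_S=\mathbb E[f\mid\theta_S]-\mathbb Ef$ and $h=\mathbb E_Sg_S$. Then $|h|\le2$ and $\Gamma(t)=\operatorname{Cov}(f,h)\le\sqrt{\operatorname{Var}h}$. Since $I-P_i$ annihilates $g_{S\setminus i}$,

$$(I-P_i)h=t\,\mathbb E_S(I-P_i)(g_{S\cup i}-g_{S\setminus i}).$$

Jensen's inequality and orthogonality give

$$\mathcal E(h)\le t^2\sum_i\mathbb E_S\big(\|g_{S\cup i}\|^2-\|g_{S\setminus i}\|^2\big)=t^2\,\Gamma'(t).$$

Hence (4) implies $\Gamma(t)^2\le\tau t^2\Gamma'(t)+4\zeta_{\mathbf y}$.

If $\Gamma(\delta)^2\le8\zeta_{\mathbf y}$, the first claim holds. Otherwise, since $\Gamma$ is nondecreasing, $\Gamma'/\Gamma^2\ge1/(2\tau t^2)$ on $[\delta,1]$. Integration gives $1/\Gamma(\delta)\ge(1/\delta-1)/(2\tau)$, so $\Gamma(\delta)\le4\tau\delta$.

For the second claim, take $\delta=1/(2N)$. Each event $S=\{i\}$ then has probability at least $1/(4N)$. ∎

The last lemma is a standard two-scale argument.

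**Lemma 3.** *Suppose that, given $\vartheta$, the blocks are independent with densities proportional to $b_\vartheta r_i$, for fixed $r_i\ge0$. Suppose that each unit directional derivative of $\log b_\vartheta(\theta_i)$ in $\vartheta$ is bounded and has conditional variance at most $I_0$. If the marginal of $\vartheta$ satisfies $\operatorname{Var}g\le C_P\mathbb E|\nabla g|^2$, then $\operatorname{Var}h\le(1+NI_0C_P)\mathcal E(h)$ for bounded $h(\theta)$.*

*Proof.* The function $g=\mathbb E[h\mid\vartheta]$ has gradient $\operatorname{Cov}(h,\sum_i\nabla\log b_\vartheta(\theta_i)\mid\vartheta)$. Thus $|\nabla g|^2\le NI_0\operatorname{Var}(h\mid\vartheta)$. Now use $\operatorname{Var}h=\operatorname{Var}g+\mathbb E\operatorname{Var}(h\mid\vartheta)$ and the Efron–Stein inequality $\mathbb E\operatorname{Var}(h\mid\vartheta)\le\mathcal E(h)$. ∎

### A.3 Proof of Proposition 2

The error is at most 4, so we may assume that $\alpha\le1/K$ for a sufficiently large $K$.

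We repeatedly use one consequence of (A1). If $\pi$ is conditioned on variables other than $\theta_i$, or reweighted by a function of them, then the density of $\theta_i$ is a mixture of conditional priors. It therefore lies in $\mathcal P$.

**Step 1: A path of simulators.** Let $w=\mathbb E_m\hat\ell$. Then $\|w-1\|\le\eta$ and $\|w-1\|_{\mathcal H}\le2B$. The interpolation inequality $\|g\|_\infty\le K\|g\|^\gamma\|g\|_{\mathcal H}^{1-\gamma}$, valid for some fixed $\gamma>0$, gives $1/2\le w\le3/2$. Define

$$\ell^0=\hat\ell/w,\qquad\Delta=\ell-\ell^0,\qquad\ell^s=\ell^0+s\Delta\quad(0\le s\le1).$$

Each $\ell^s$ is nonnegative and has $\mathbb E_m\ell^s=1$, so it defines a simulator. We have $\|\ell^0-\hat\ell\|\le2B\eta$, $\mathbb E_m\Delta=0$, and $\mathbb E_m\|\Delta\|^2\le K\alpha$. Moreover,

$$\frac1{2B}\le\langle b,\ell^s\rangle\le2B\qquad(b\in\mathcal P).\tag{9}$$

Let $z$ denote the fraction in (2), so that $|z|\le K\|a\|\|a'\|$. By (A3), $\mathbb E_m\|\ell\|_{\mathcal H}\le2B$. Hence $v=\mathbb E_m[z(\ell-\hat\ell)]$ satisfies $\|v\|_{\mathcal H}\le K\|a\|\|a'\|$. Taking $\chi=v$ in (2) gives $\|v\|\le K\sqrt\eta\,\|a\|\|a'\|$. Together with (2) and the bound on $\ell^0-\hat\ell$, this shows that for every $\chi\in L^2$,

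$$|\mathbb E_m[z\langle\chi,\Delta\rangle]|\le K\min\{\eta\|\chi\|_{\mathcal H},\sqrt\eta\,\|\chi\|\}\,\|a\|\|a'\|.\tag{10}$$

Taking $a'=b$ covers the single ratio $z=\langle a,\hat\ell\rangle/\langle b,\hat\ell\rangle$.

**Step 2: One block.** Fix $b\in\mathcal P$ and a bounded $g$ with $\langle b,g\rangle=0$. Put $\sigma^2=\langle b,g^2\rangle$. The expected posterior variance of $g$ under prior $b$ and simulator $\ell^s$ is

$$\mu(s)=\mathbb E_m\min_{x\in\mathbb R}\langle b(g-x)^2,\ell^s\rangle.$$

We claim that

$$|\mu'(s)|\le K\alpha\sigma^2,\qquad\mu(s)\ge\frac{\sigma^2}{2B^3}.\tag{11}$$

The minimizer at $s=0$ is $x_0=\langle bg/w,\hat\ell\rangle/\langle b/w,\hat\ell\rangle$, and $|x_0|\le K\sigma$. Completing the square and using $\mathbb E_m\Delta=0$ gives

$$\mu(s)=\mu(0)+s\,\mathbb E_m\big[x_0^2\langle b,\Delta\rangle-2x_0\langle bg,\Delta\rangle\big]-s^2\,\mathbb E_m\frac{\langle b(g-x_0),\Delta\rangle^2}{\langle b,\ell^s\rangle}.$$

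After normalization, $b/w$ lies between $1/(3B)$ and $3B$. So (10) bounds the coefficient of $s$ in absolute value by $K\sqrt\eta\,\sigma^2$. By (9), the derivative of the last term is at most $K\sigma^2\mathbb E_m\|\Delta\|^2$ in absolute value. This proves the first claim.

By (A2) and $1/B\le b\le B$, we have $\mu(1)\ge B^{-2}\operatorname{Var}_{p_0}g\ge B^{-3}\sigma^2$. The second claim follows from the first because $\alpha$ is small.

**Step 3: Interpolation with revealed blocks.** Draw $u\sim\pi$ and generate each $y_i$ from $\ell^{s_i}$. Let $S$ contain block $i$ independently with probability $t_i$. Put

$$G=\mathbb E[f\mid\mathbf y,S,\theta_S],\qquad\hat G=\widehat\Pi_{\mathbf y}f,$$

$$R=\mathbb E(G-\hat G)^2=\mathbb E(f-\hat G)^2-\mathbb E(f-G)^2.$$

Write $R(s,t)$ when all $s_i=s$ and all $t_i=t$. We must bound $R(1,0)$.

The function $R$ is continuously differentiable in the $2N$ parameters. Indeed, the joint density is a polynomial in them with integrable coefficients. Repeated use of (9) shows that $G$ is a ratio of polynomials with bounded coefficients and denominator at least $(2B)^{-N}$.

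Fix $i$, and let $\mathcal F_i$ be generated by $(\mathbf y_{-i},S\setminus i,\theta_{S\setminus i})$. Let $b_i\in\mathcal P$ be the density of $\theta_i$ given $\mathcal F_i$, and write

$$\mathbb E[f\mid\mathcal F_i,\theta_i]=G_i+g_i(\theta_i),\qquad\langle b_i,g_i\rangle=0,\qquad\sigma_i^2=\langle b_i,g_i^2\rangle.$$

Define $\hat b_i,\hat G_i,\hat g_i,\hat\sigma_i$ in the same way from the measure proportional to $\pi\prod_{j\ne i}\hat\ell_{y_j}$. Then

$$\hat G=\hat G_i+\hat x_i(y_i),\qquad\hat x_i(y)=\frac{\langle\hat b_i\hat g_i,\hat\ell_y\rangle}{\langle\hat b_i,\hat\ell_y\rangle},\qquad|\hat x_i|\le K\hat\sigma_i.$$

Put $D_i=G_i-\hat G_i$, and let $\mu_i$ be the function of Step 2 for $(b_i,g_i)$. Both squared errors in the definition of $R$ contain the term $\mathbb E\operatorname{Var}(f\mid\mathcal F_i,\theta_i)$. Cancelling it gives

$$R=\mathbb E\,\mathbb E_m\langle b_i(D_i+g_i-\hat x_i)^2,\ell^{s_i}\rangle-(1-t_i)\,\mathbb E\mu_i(s_i).$$

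Neither the $\mathcal F_i$-measurable quantities here nor their joint law depend on $(s_i,t_i)$. Using $\mathbb E_m\Delta=0$, we obtain

$$\partial_{s_i}R=\mathbb E\,\mathbb E_m\big[(\hat x_i^2-2D_i\hat x_i)\langle b_i,\Delta\rangle-2\hat x_i\langle b_ig_i,\Delta\rangle\big]-(1-t_i)\mathbb E\mu_i'(s_i).$$

Apply the $\mathcal H$ bound in (10) to $\chi=b_i$ and the $L^2$ bound to $\chi=b_ig_i$. With (11), this gives a constant $K_1$ such that

$$\partial_{s_i}R\le K_1\mathbb E\big[\eta|D_i|\hat\sigma_i+\alpha\hat\sigma_i^2+\alpha\sigma_i^2\big],\qquad\partial_{t_i}R=\mathbb E\mu_i(s_i)\ge\frac{\mathbb E\sigma_i^2}{2B^3}.$$

Since $D_i=\mathbb E[G-\hat G+\hat x_i\mid\mathcal F_i]$, Jensen's and Young's inequalities give

$$K_1\eta\,\mathbb E[|D_i|\hat\sigma_i]\le R/N+K(N\eta^2+\eta)\,\mathbb E\hat\sigma_i^2.$$

Set $\delta=2B^3K_1\alpha\le1/2$ and follow the path $t=\delta(1-s)$. The derivatives in $t_i$ absorb all terms in $\sigma_i^2$, leaving

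$$\frac d{ds}R(s,\delta(1-s))\le R+K(\alpha+N\eta^2)\sum_i\mathbb E_s\hat\sigma_i^2.\tag{12}$$

Here $\mathbb E_s$ is expectation over data generated by $\ell^s$.

**Step 4: The sum in (12).** Under $\widehat\Pi_{\mathbf y}$, the conditional mean of $f$ given $\theta_i$ is $\hat G_i+\hat g_i(\theta_i)$. Its variance is

$$\min_x\frac{\langle\hat b_i(\hat g_i-x)^2,\hat\ell_{y_i}\rangle}{\langle\hat b_i,\hat\ell_{y_i}\rangle}\ge\frac1{2B}\min_x\langle\hat b_i(\hat g_i-x)^2,\ell^0_{y_i}\rangle.$$

By (9), the law of $y_i$ given $\mathbf y_{-i}$ is at least $m/(2B)$. So by (11), the conditional expectation of this variance is at least $\hat\sigma_i^2/K$. Lemma 2 now gives

$$\sum_i\mathbb E_s\hat\sigma_i^2\le K\big(\tau+N\,\mathbb E_s\sqrt{\zeta_{\mathbf y}}\big).\tag{13}$$

To control the defect, let $Z_s(\mathbf y)=\mathbb E_\pi\prod_i\ell^s_{y_i}(\theta_i)$ be the density of the data. Changing one factor at a time shows that $Z_s/Z_1\le\prod_i(1+B^2\|\Delta_{y_i}\|)$. By (9), the law of each $y_i$ given its predecessors is at most $2Bm$. Hence

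$$\mathbb E_1(Z_s/Z_1)^2=\mathbb E_s[Z_s/Z_1]\le(1+K\sqrt\alpha)^N.$$

By Cauchy–Schwarz,

$$\mathbb E_s\sqrt{\zeta_{\mathbf y}}\le\sqrt\zeta\,e^{KN\sqrt\alpha}.\tag{14}$$

**Step 5: The initial value.** Fix $\mathbf y$, and write $\hat{\mathbb E}$ for expectation under $\widehat\Pi_{\mathbf y}$. At $s=0$ the exact posterior is $F\widehat\Pi_{\mathbf y}$, where $F\propto\prod_i1/w(\theta_i)$ and $\hat{\mathbb E}F=1$.

The full conditionals of the blocks under $\widehat\Pi_{\mathbf y}$ have densities at most $B^3$. Since $\|w-1\|\le\eta$ and $1/2\le w\le3/2$,

$$\operatorname{Var}(\sqrt F\mid\theta_{-i},\vartheta)\le K\eta^2\,\hat{\mathbb E}[F\mid\theta_{-i},\vartheta].$$

Thus $\mathcal E_{\mathbf y}(\sqrt F)\le KN\eta^2$.

Next, insert the factors $w(\theta_i)^{-1}$, or $w(\theta_i)^{-2}$, one at a time. By the same density bound, each insertion multiplies the integral by a number within $K\eta$ of one. Thus $\hat{\mathbb E}F^2\le e^{KN\eta}$.

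Apply (4) to $\min\{\sqrt F,L\}$. Truncation does not increase $\mathcal E_{\mathbf y}$, so

$$\operatorname{Var}\sqrt F\le K\tau N\eta^2+2\zeta_{\mathbf y}L^2+2\hat{\mathbb E}F^2/L^2.$$

Optimizing over $L$ gives

$$\hat{\mathbb E}(\sqrt F-1)^2=2(1-\hat{\mathbb E}\sqrt F)\le2\operatorname{Var}\sqrt F\le K\tau N\eta^2+K\sqrt{\zeta_{\mathbf y}}\,e^{KN\eta}.\tag{15}$$

Now fix $S$. Put $\bar f=f-\hat G$, $F_S=\hat{\mathbb E}[F\mid\theta_S]$, and $d_S^2=\hat{\mathbb E}[(\sqrt F-1)^2\mid\theta_S]$. Given $(\mathbf y,S)$, the mean of $(G-\hat G)^2$ at $s=0$ is

$$\hat{\mathbb E}\Big(\hat{\mathbb E}\big[\bar f\,F/\sqrt{F_S}\,\big|\,\theta_S\big]\Big)^2.$$

In $L^2$ conditional on $\theta_S$, the function $U=\sqrt{F/F_S}$ has norm one. Its distance from $\sqrt F$ is $|\sqrt{F_S}-1|\le d_S$, so its distance from 1 is at most $2d_S$. The identity

$$F/\sqrt{F_S}-1=(\sqrt F-1)U+(U-1)$$

shows that the left side has conditional $L^1$ norm at most $3d_S$. Since $|\bar f|\le2$, replacing $F/\sqrt{F_S}$ by 1 changes the inner expectation by at most $6d_S$. Averaging over $S$ and $\mathbf y$, and using Lemma 2, (14) and (15), we obtain

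$$R(0,\delta)\le2\,\mathbb E_0\Gamma(\delta)+72\,\mathbb E_0\hat{\mathbb E}(\sqrt F-1)^2\le K\tau(\alpha+N\eta^2)+K\sqrt\zeta\,e^{KN\sqrt\alpha}.\tag{16}$$

Finally, insert (13) and (14) into (12) and apply Grönwall's inequality with initial value (16). The factor $N(\alpha+N\eta^2)\le Ke^{N\sqrt\alpha}$ is absorbed into the exponential. This gives the stated bound on $R(1,0)$. ∎

### A.4 Proof of Proposition 3

**(a)** Let the $\theta_i$ be independent uniform signs. Let $y_i\in\{-1,1\}$ have conditional mean $\theta_i/2+\nu$, where $\nu=\pm v$ and

$$v=\tfrac18\min\{\kappa,1/n,1/N\}^{1/2}.$$

Let $q$ be the exact posterior for $\nu=0$. Assumptions (A1)–(A3) hold with $\xi=0$. By the KL chain rule, the training loss is at most $4v^2/3\le\kappa$.

The procedure's observations and simulations under the two signs of $\nu$ have KL divergence at most $7(n+N)v^2<1/4$. Their total variation distance is therefore below $1/2$. By Markov's inequality, $|\sum_iy_i|\le3\sqrt N$ with probability at least $3/4$ under each sign. So the two laws have common mass at least $1/4$ on this event.

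The posterior is a product with means $(y_i-\nu)/(2(1-v^2))$. Take $f=\sin(a\sum_i\theta_i)$ with $a=1/(3\sqrt N)$, and interpolate linearly between the two vectors of means. The derivative of $\mathbb Ef$ in the $i$th mean is

$$\sin a\cdot\mathbb E\cos\Big(a\sum_{j\ne i}\theta_j\Big).$$

On the event above, $\mathbb E(\sum_{j\ne i}\theta_j)^2\le6N$ along the interpolation, so this derivative is at least $\frac23\sin a$. All means move by at least $v$ in the same direction. The two values of $\Pi_{\mathbf y}f$ thus differ by at least $\sqrt Nv/5$. Under one of the two signs, the mean squared error is at least a constant times $Nv^2$.

**(b)** Put $a^2=(\tau-1)/N\le1/4$. Let $\vartheta$ be uniform on $[-a,a]$, and let the blocks be conditionally independent with $b_\vartheta(\theta)=1+\vartheta\theta$.

For any local likelihoods, the marginal posterior density of $\vartheta$ is a product of positive affine functions, so it is log-concave. A log-concave density on an interval of length $2a$ has Poincaré constant at most $4a^2/\pi^2$ (Payne and Weinberger, 1960). Lemma 3 with $I_0=16/9$ gives relaxation time at most $1+Na^2=\tau$.

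Let $y=(z,o)$, where the label $z$ is uniform on $\{1,\dots,J\}$ and $o\in\{-1,1\}$ has conditional mean $\sqrt\kappa\,\varsigma_z\theta$. The signs $\varsigma_z$ specify the simulator. Let $q$ return the conditional prior. Its training loss is the mutual information between $\theta$ and $y$, which is at most $\kappa$. Again (A1)–(A3) hold.

Draw the signs uniformly at random. Take $J$ so large that all $N+n$ labels are distinct with probability at least $1/2$. On that event, the vector with entries $U_i=\varsigma_{z_i}o_i$ is independent of everything the procedure sees.

For $f=\vartheta/a$ we have $\Pi_{\mathbf y}f=\mathbb E[f\mid U]$. With $x=N\kappa a^2=(\tau-1)\kappa$, the error averaged over the signs is at least

$$\frac12\operatorname{Var}(\mathbb E[f\mid U])\ge\frac{\operatorname{Cov}(f,\sum_iU_i)^2}{2\operatorname{Var}(\sum_iU_i)}\ge\frac{Nx/9}{2N(1+x/3)}=\frac x{18+6x}.$$

Some choice of signs attains this average, and $x\ge\tau\kappa/2$. ∎

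### A.5 Proofs of the corollaries

**Corollary 1.** We may assume that $\bar\kappa$, and hence $\varepsilon$, is below a small constant. Condition on the generating value $\vartheta_0$, which is almost surely interior to $V$. Put

$$L(\vartheta)=\frac1N\sum_i\log\langle b_\vartheta,\hat\ell_{y_i}\rangle,\qquad L^*(\vartheta)=\mathbb E_{\vartheta_0}\log\langle b_\vartheta,\ell_y\rangle.$$

Both logarithms have three derivatives bounded uniformly in $y$, because $\ell_y$ and $\hat\ell_y$ are densities and $b_\vartheta\ge1/B$.

The difference $L^*(\vartheta_0)-L^*(\vartheta)$ is a KL divergence, so it is at least $\gamma|\vartheta-\vartheta_0|^2/(4B)$. The matrix $-\nabla^2L^*(\vartheta_0)$ is the Fisher information, so it is at least $(\gamma/B)I$. Hence $L^*$ is uniformly strongly concave on the intersection $W$ of $V$ with a ball of fixed radius around $\vartheta_0$.

The mean of $L$ is within $C\sqrt\varepsilon$ of $L^*$ in $C^2(V)$. By Hoeffding's inequality on a finite net, $L$ is within any fixed tolerance of its mean in $C^2(V)$, except with probability $Ce^{-N/C}$. On this event,

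$$\nabla^2L\preceq-I/C\ \text{ on }W,\qquad L\le L(\vartheta_0)-1/C\ \text{ on }V\setminus W.$$

The marginal density of $\vartheta$ under $\widehat\Pi_{\mathbf y}$ is proportional to its prior density times $e^{NL}$. Since $L$ is Lipschitz and $V$ is a convex body, $\widehat\Pi_{\mathbf y}(\vartheta\notin W)\le Ce^{-N/C}$.

A density proportional to $e^{-g}$ on a convex set, with $\nabla^2g\succeq aI$, has Poincaré constant at most $1/a$ (Brascamp and Lieb, 1976). Multiplying by the prior density changes this by a bounded factor. Lemma 3 therefore applies to $\widehat\Pi_{\mathbf y}(\cdot\mid\vartheta\in W)$ with $C_P=C/N$. Centering $h$ at its mean under that measure gives

$$\operatorname{Var}_{\widehat\Pi_{\mathbf y}}h\le C\mathcal E_{\mathbf y}(h)+4\,\widehat\Pi_{\mathbf y}(\vartheta\notin W)\|h\|_\infty^2.$$

Off the event, (4) holds with defect one. Averaging over $\vartheta_0$ given $\mathbf y$ proves (4) with $\tau=C$ and $\zeta\le Ce^{-N/C}$. Theorem 1 gives the result, since $\bar\kappa$ is small. ∎

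**Corollary 2.** Multiplying by $\hat\ell_{y_i}$ does not increase the oscillation of the log ratio of two conditionals. Two densities whose log ratio has oscillation $J$ differ by at most $J/4$ in total variation. The Dobrushin matrix of $\widehat\Pi_{\mathbf y}$ therefore has row sums at most $\gamma$ for every dataset.

If the Dobrushin matrix has spectral radius at most $\gamma<1$, then $\operatorname{Var}h\le\mathcal E(h)/(1-\gamma)$ (Wu, 2006, Theorem 2.1). Theorem 1 applies with $\tau=1/(1-\gamma)$ and $\zeta=0$. ∎
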